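\documentclass{llncs}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\TS}{\textit{TS}}
\newcommand{\Init}{\textit{Init}}
\newcommand{\TR}{\textit{Tr}}
\newcommand{\Par}{\textit{Par}}
\newcommand{\A}{\mathfrak{A}}

\title{Inferring First-Order Invariants Can Be Decidable When Safety Is Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
We study whether one can decide the existence of an inductive invariant when the system, the safety property and the invariant are arbitrary first-order formulas over a fixed structure with a decidable theory. For deterministic systems, we show that this problem is decidable exactly when safety is. For nondeterministic systems the equivalence fails. We give conditions on the structure under which every system has a strongest first-order inductive invariant, and this invariant can be computed. The conditions hold for every infinite regular tree of degree at least three and for a data type of sets, although safety is undecidable in these structures. For trees of finite type we determine exactly when inference is decidable.
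\end{abstract}

\section{Introduction}

Shoham~\cite{shoham} proved that no algorithm decides whether a transition system in quantifier free linear integer arithmetic has an inductive invariant in the same language, even if the system is known to be safe. She stressed that this is a separate question from the undecidability of safety, since a safe system may lack such an invariant. We ask whether the distinction ever changes the answer when invariants are as expressive as systems. Is there a theory whose programs can simulate Turing machines, but in which the existence of a first-order invariant is decidable?

Undecidability has since been proved for semilinear invariants of affine programs~\cite{fijalkow} and, recently, for convex polyhedral invariants of linear systems~\cite{monniaux}. The positive results closest to our question are of two kinds. Over suitably effective structures with finitely many orbits of tuples of each length, the reachable states are themselves definable and computable (see, e.g.,~\cite{bkl}). Inference can also be decidable when safety is not, if invariants are confined to a fragment that is not closed under negation. Examples are universal invariants for linked lists, by Padon et al.~\cite{padon}, and polynomial equations for affine programs, by Hrushovski et al.~\cite{hopw}. We know of no earlier example in which invariants range over the full first-order language.

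We prove the following, for structures with a decidable theory.
\begin{itemize}
\item For deterministic systems, safety and inference are both undecidable if some definable function has arbitrarily long trajectories without repetition. Otherwise both are decidable (Theorem~\ref{thm:det}).
\item If the structure satisfies three conditions, which we call \emph{allowing escape}, then every system has a computable strongest first-order invariant (Theorem~\ref{thm:main}). This is our main result.
\item Over every tree of finite type, safety is undecidable, and inference is decidable exactly when a simple pattern of forced moves is absent (Theorem~\ref{thm:trees}). A data type of sets also has undecidable safety and decidable inference (Theorem~\ref{thm:sets}).
\end{itemize}
We do not classify nondeterministic systems over all structures, and we give no complexity bounds.

The simulation of counters by iterating a function, used for the first result, is classical in the study of Hoare logics and program schemes~\cite{lipton,kfoury}. The main algorithm combines Gaifman locality~\cite{gaifman}, state elimination as for finite automata, and an acceleration of loops in the spirit of Karp and Miller~\cite{km}.

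\section{The Problem of Inferring First-Order Invariants}

Fix a countable structure $\A$ over a finite vocabulary, with a decidable first-order theory and a universe $A$ of at least two elements. \emph{Definable} means first-order definable without parameters. Algorithms receive and return definable sets as formulas.

A transition system $\TS=(V,\Init,\TR)$ has $n=|V|\ge1$ variables, so its states are the tuples in $A^n$. The set $\Init$ of initial states and the transition relation $\TR$ are definable. The system is \emph{deterministic} if no state has two successors. A safety property is a definable set $P$ of states, and $\TS$ is \emph{safe} if all reachable states lie in $P$. We use control locations freely. They can be encoded in extra variables, with two unchanging variables holding distinct elements that serve as truth values.

A set is \emph{closed} under a relation if it contains all successors of its members. An \emph{inductive invariant} of $\TS$ is a definable set that contains $\Init$ and is closed under $\TR$. It \emph{proves} $P$ if it is contained in $P$. It is the \emph{strongest} one if it is contained in all the others.

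\begin{definition}[Inference over $\A$]
The \emph{inference problem} over $\A$ asks, given $\TS$ and $P$, whether some inductive invariant of $\TS$ proves $P$.
\end{definition}

\begin{remark}
If the strongest inductive invariant can be computed, then inference is decidable, by testing its inclusion in $P$. A definable set of reachable states is the strongest invariant. In the structures of Section~\ref{sec:examples} that allow escape, the reachable states may form an undecidable set, and a strongest invariant exists nevertheless.
\end{remark}

\section{Undecidability of Inference in Structures That Count}
\label{sec:det}

\begin{definition}
The structure $\A$ \emph{counts} if there is a definable partial function $f\colon A^m\to A^m$ such that, for every $\ell$, there is a tuple $b$ for which $b,f(b),\ldots,f^\ell(b)$ are defined and distinct.
\end{definition}

We consider deterministic $2$-counter machines, started with zero counters, that have an accepting and a rejecting halt instruction.

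\begin{proposition}
\label{prop:sim}
Suppose that $\A$ counts. From a machine $M$ one can compute a deterministic system $\TS_M$ and a property such that $\TS_M$ is safe if and only if $M$ does not reject. If $M$ halts, the reachable states of $\TS_M$ form a definable set.
\end{proposition}

\begin{proof}
The system starts with an arbitrary tuple $b$, which never changes. A counter with value $i$ is represented by $c=f^i(b)$, and we maintain that $b,\ldots,f^i(b)$ are distinct. The counter is zero when $c=b$. To decrement a nonzero counter, iterate $f$ from $b$ until reaching a tuple $p$ with $f(p)=c$, and set $c:=p$. To increment, iterate $f$ from $b$ until reaching $c$. Block if $f(c)$ is undefined or equals a tuple met on the way, and otherwise set $c:=f(c)$. The property excludes the rejecting location.

Every run follows $M$ until it blocks, and every finite computation of $M$ is followed for some choice of $b$. If $M$ halts after $T$ steps, all runs have length $O(T^2)$. The reachable set is then a finite union of iterated images of $\Init$, each of which is definable.
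\qed
\end{proof}

\begin{theorem}
\label{thm:det}
For deterministic systems over $\A$, the following are equivalent:
\begin{enumerate}
\item $\A$ does not count;
\item safety is decidable;
\item every safe system has an inductive invariant that proves the property;
\item inference is decidable;
\item some algorithm solves inference on all safe systems.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1). Then $\TR$ is a partial function whose repetition-free trajectories have bounded length. The definable sets of states reachable within $0,1,2,\ldots$ steps therefore stabilize, and we can detect when they do. This gives (2), (3) and (4). Each of (3) and (4) implies (5).

Now suppose that $\A$ counts. Proposition~\ref{prop:sim} refutes (2). Assume that an algorithm as in (5) exists. By the recursion theorem, there is a machine $M$ that runs this algorithm on $\TS_M$ and continues as follows. If the answer is ``no invariant'', it accepts. Otherwise it enumerates formulas, and rejects when it finds an inductive invariant of $\TS_M$ that proves the property.

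The machine cannot reject, since $\TS_M$ would then be unsafe and also have a proof of safety. So $\TS_M$ is safe, and the algorithm answers correctly on it. If the answer is negative, $M$ accepts, and the reachable set is an invariant that proves the property. If the answer is positive, $M$ finds an invariant and rejects. Both cases are contradictory.
\qed
\end{proof}

\section{Decidability of Inference in Structures That Allow Escape}
\label{sec:main}

In this section the vocabulary is relational. The \emph{Gaifman graph} of $\A$ joins two distinct elements if they occur together in a tuple of a basic relation. We assume that it is connected, and write $d$ for its distance. The \emph{diameter} of a tuple is the largest distance between two of its entries. When an argument of $d$ is a tuple, \emph{it stands for its first entry}. An \emph{orbit} is an orbit of the automorphism group on tuples.

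Gaifman's theorem~\cite{gaifman} effectively turns a formula into a Boolean combination of sentences and of formulas whose quantifiers range over a neighborhood, of some radius $q$, of the free variables. Taking $N=2q+1$ gives the following.

\begin{lemma}
\label{lem:local}
For every formula $\varphi$ one can compute a number $N$, a \emph{radius} of $\varphi$, with the following property. Let the positions of two tuples $a,b$ be partitioned into groups. Suppose that for each group the corresponding subtuples of $a$ and $b$ lie in the same orbit, and that, in both tuples, entries from different groups are at distance greater than $N$. Then $\varphi(a)$ holds if and only if $\varphi(b)$ does.
\end{lemma}

\subsection{Warmup: A strongest invariant that forgets a variable}

Consider the infinite tree in which every vertex has three neighbors, with adjacency as the only relation. A system with variables $b,y$ starts with $y=b$, keeps $b$ fixed, and repeatedly moves $y$ to a vertex at distance two. The distance $d(b,y)$ stays even, so $y$ is never adjacent to $b$.

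No first-order invariant proves this. An inductive invariant contains all pairs at even distance. By Lemma~\ref{lem:local}, it also contains the pairs at large odd distance. From these, $y$ can walk back to any odd distance. The strongest invariant is therefore \emph{true}. We may add a transition that puts $y$ anywhere, without changing the invariants of the system, and after this addition one step suffices to reach every reachable state.

The algorithm generalizes this observation. It finds the variables that a loop can carry far away, and lets them jump. This requires that the loop can avoid the other variables. On a line, a variable that keeps moving toward another must meet it. In the tree, it can turn aside.

\subsection{The conditions}

\begin{definition}
\label{def:escape}
The structure $\A$ \emph{allows escape} if the following hold.
\begin{description}
\item[(E1)] Given $m$, one can compute finitely many formulas, each defining a single orbit, that together cover the tuples of length and diameter at most $m$.
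\item[(E2)] No definable strict partial order on tuples has an infinite chain whose entries all lie in one ball.
\item[(E3)] Given $m$, one can compute $\Delta\ge1$ as follows. Let $a$ be a tuple of length and diameter at most $m$, let $x$ be an element with $d(a,x)\ge\Delta$, and let $Z$ be a set of at most $m$ elements. Then some automorphism $h$ fixes every entry of $a$ and satisfies $d(h(x),z)>d(a,z)$ for all $z\in Z$.
\end{description}
\end{definition}

Condition (E3) says that a long move can be turned away from a few given points. We assume (E1)--(E3) for the rest of the section.

Call a relation $\sigma$ on states \emph{admissible for} $\rho$ if every definable set closed under $\rho$ is closed under $\sigma$. Our goal is to extend $\TR$ to a definable preorder that is admissible for it.

\subsection{States whose clusters are far apart}
\label{sec:far}

Fix a definable relation $\rho$ on $A^n$, and integers $1\le k\le n$ and $r\ge0$. Let $K$ be $2r$ plus a radius of $\rho$, and let $\Delta$ be given by (E3) for $m=\max(n,r)$.

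A \emph{presentation} of a state $s$ is an ordered partition of $V$ into $k$ nonempty blocks such that the corresponding subtuples $s_1,\ldots,s_k$ have diameter at most $r$. We call these subtuples \emph{clusters} and their indices \emph{slots}. The \emph{mode} of a presented state consists of the partition and the orbits of the clusters.

\paragraph{The mode graph.}
A pair $(s,t)$ of presented states is \emph{separated} if $d(a,b)>K$ whenever $a\in\{s_i,t_i\}$, $b\in\{s_j,t_j\}$ and $i\ne j$. Its \emph{label} in slot $i$ is the orbit of the concatenation $s_it_i$ if $d(s_i,t_i)\le K$, and the symbol $*$ otherwise. By Lemma~\ref{lem:local}, whether a separated pair belongs to $\rho$ depends only on its two modes and its $k$ labels.

The \emph{mode graph} has the modes as vertices. It has an edge from $u$ to $v$ with given labels if some separated pair in $\rho$ has these modes and labels. By (E1), the graph is finite and computable.

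An \emph{$i$-walk} along a path $u_0,\ldots,u_\ell$ of the mode graph is a sequence of tuples $a^0,\ldots,a^\ell$ such that $a^j$ lies in the $i$th orbit of $u_j$, and each consecutive pair has the slot $i$ label of the corresponding edge. Its \emph{span} is $d(a^0,a^\ell)$. Automorphisms map $i$-walks to $i$-walks. Hence every path has an $i$-walk that starts, or ends, at any prescribed tuple of the appropriate orbit. If we choose one walk per slot along the same path, and all resulting consecutive pairs of states are separated, we obtain a run of $\rho$.

Let $C$ be a strongly connected component of the mode graph. Slot $i$ is \emph{free} in $C$ if some path inside $C$ has an $i$-walk of span at least $3\Delta$. Otherwise it is \emph{bounded} in $C$.

Freeness is decidable. By (E1), pairs of clusters at distance less than $3\Delta$ fall into finitely many orbits. Starting from the empty paths, we explore the triples (first mode, last mode, orbit of the two ends of a walk), adding one edge at a time. We stop when span $3\Delta$ can be reached or no new triple appears. Each extension step is a first-order question about $\A$.

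\begin{lemma}
\label{lem:loop}
For every mode $u\in C$ there is a closed path $e_u$ at $u$, inside $C$, that has an $i$-walk of span at least $\Delta$ for every free slot $i$, and an $i$-walk that ends at its starting tuple for every bounded slot $i$.
\end{lemma}

\begin{proof}
We first show that if a path $w$ has an $i$-walk of span at least $3\Delta$, then every path $w_1ww_2$ has one of span at least $\Delta$. Let the walk along $w$ go from $p$ to $q$. Continue it along $w_2$ to a tuple $q'$. If $d(q,q')<\Delta$, then $d(p,q')>2\Delta$. Otherwise (E3) gives an automorphism that fixes $q$ and turns the continuation away from $p$, so that $d(p,q')>3\Delta$. Now extend the walk backward from $p$ along $w_1$ in the same way, turning it away from $q'$ if the extension has span at least $\Delta$. This loses less than $\Delta$.

Take a closed path $e$ at $u$, inside $C$, that contains a path witnessing the freeness of each free slot. By the above, all positive powers of $e$ meet the requirement for free slots.

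Let $i$ be bounded. On the $i$th orbit of $u$, write $a\prec b$ if some positive power of $e$ has an $i$-walk from $a$ to $b$. This relation is transitive and invariant under automorphisms, and $a\prec b$ implies $d(a,b)<3\Delta$. It is therefore definable, by (E1). Every tuple in the orbit has a $\prec$-successor, and an infinite ascending sequence stays in a ball. By (E2), $\prec$ is not irreflexive. So some positive power of $e$ has an $i$-walk that returns to its start. Let $e_u$ be the power of $e$ whose exponent is a common multiple of these exponents.
\qed
\end{proof}

\paragraph{Jumps.}
For presented states $s,t$ with modes in $C$, write $s\preceq_C t$ if some path inside $C$, from the mode of $s$ to the mode of $t$, has an $i$-walk from $s_i$ to $t_i$ for every \emph{bounded} slot $i$. The clusters in free slots may be anywhere.

The relation $\preceq_C$ is a preorder. It depends only on the two modes and on the orbits of $s_it_i$ for the bounded slots. There are finitely many possibilities for these data. The exploration described above, performed for all bounded slots together, finds those that occur and a \emph{witness path} for each. In particular, $\preceq_C$ is effectively definable.

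For every $e_u$, fix walks as in Lemma~\ref{lem:loop}. For every witness path, fix walks in all slots, with the required orbits of endpoints in the bounded slots. Let $c$ bound the distance between any two tuples of any one of these walks, over all components. For a given path and a given $c$, the existence of such walks is a first-order sentence. So suitable paths $e_u$ and a bound $c$ can be found by search.

\begin{lemma}
\label{lem:escape}
Let $s$ be a presented state with mode $u\in C$, and suppose that $d(s_i,s_j)>K+2c$ for all $i\ne j$. For every $N$, there is a run of $\rho$ from $s$ to a state $s^+$ of mode $u$ such that
\begin{itemize}
\item $s^+_i=s_i$ for every bounded slot $i$, and
\item $d(s^+_i,s^+_j)>N$ for every free slot $i$ and every $j\ne i$.
\end{itemize}
There is also a run of $\rho$ to $s$ from a state $s^-$ with the same properties.
\end{lemma}

\begin{proof}
We describe one traversal of $e_u$. In every slot $i$, move the fixed walk by an automorphism so that it starts at $s_i$. The walks in bounded slots return to their starts.

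Treat the free slots one at a time. When treating slot $i$, let $Z$ contain one element for each other slot: the first entry of its final cluster if it has already been treated, and of its initial cluster otherwise. By (E3), an automorphism fixing $s_i$ turns the $i$-walk so that its endpoint is farther than $s_i$ from every element of $Z$.

Each walk stays within distance $c$ of its start. All consecutive pairs of states are thus separated, and the walks form a run of $\rho$. At its end, the distance from each free slot to each other slot has strictly increased, and the bounded slots are unchanged. The hypothesis still holds, so we can repeat the traversal $N$ times.

For $s^-$, place the fixed walks so that they end at the clusters of $s$, and apply (E3) to turn their starting points.
\qed
\end{proof}

Put $L=2K+4c$. Call a presentation \emph{far} if $d(s_i,s_j)>L$ for all $i\ne j$, and let $F$ be the definable set of states that have a far presentation. Since $L\ge4r$, two variables lie in the same block of a far presentation exactly when their values are at distance at most $r$. A far presentation is therefore unique up to the order of its blocks.

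\begin{proposition}
\label{prop:far}
One can compute a definable preorder $E$ on $F$ that contains $\rho\cap(F\times F)$ and is admissible for $\rho$.
\end{proposition}

\begin{proof}
Let $\sigma$ consist of $\rho\cap(F\times F)$ and of all pairs of states that have far presentations related by some $\preceq_C$. Let $E$ be the reflexive and transitive closure of $\sigma$ on $F$.

\paragraph{Admissibility.}
Let $I$ be definable and closed under $\rho$. Suppose that $s\in I$ and $s\preceq_C t$, with far presentations. We show that $t\in I$.

Follow the witness path from $s$, using automorphic copies of its fixed walks. In the bounded slots, choose the copies that lead from $s_i$ to $t_i$. All steps are separated. We reach a state $t'\in I$ that has the mode of $t$, agrees with $t$ in the bounded slots, and has its clusters at mutual distances greater than $L-2c\ge K+2c$.

Let $N$ be $2r$ plus a radius of $I$. Lemma~\ref{lem:escape} gives a run from $t'$ to a state $t^+$, and a run from a state $t^-$ to $t$. Compare $t^+$ and $t^-$ by Lemma~\ref{lem:local}, putting all bounded slots in one group and each free slot in a group of its own. The two states coincide on the first group. They have the same orbits on the other groups, and in both states the groups are far enough apart. Since $t^+\in I$, we get $t^-\in I$, and hence $t\in I$.

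\paragraph{Definability.}
Let $(s,t)\in\rho\cap(F\times F)$, and fix far presentations of both states. Since $L\ge2K$, each cluster of either state is within distance $K$ of at most one cluster of the other. We can therefore reorder the blocks of $t$ to make the pair separated. Its modes are then joined by an edge. If this edge lies inside a component $C$, then $s\preceq_C t$.

Permuting the slots is a symmetry of the mode graph that respects freeness and the relations $\preceq_C$. Consequently, the states of any $\sigma$-path can be given far presentations, one after another, so that each step either belongs to some $\preceq_C$ or follows an edge into a different component. A component that has been left is never entered again, and each $\preceq_C$ is transitive. If there are $\mu$ modes, the path can thus be shortened to at most $2\mu$ steps. So $E$ is the union of the powers $\sigma^0,\ldots,\sigma^{2\mu}$ on $F$.
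\qed
\end{proof}

\subsection{The algorithm}

It remains to handle states in which some clusters are close. We merge two such clusters, which reduces their number at the price of a larger diameter.

\begin{proposition}
\label{prop:closure}
Given a definable relation $\rho$ on $A^n$, one can compute a definable preorder that contains $\rho$ and is admissible for $\rho$.
\end{proposition}

\begin{proof}
Let $D_{k,r}$ be the set of states that can be split into at most $k$ subtuples of diameter at most $r$. We prove the claim for all $r$ and all $\rho\subseteq D_{k,r}\times D_{k,r}$, by induction on $k$. This suffices because $D_{n,0}=A^n$. For $k=0$, the relation $\rho$ is empty and we take the identity.

For $k\ge1$, compute $L$, $F$ and $E$ as in Section~\ref{sec:far}, and put $D'=D_{k,r}\setminus F$. A state in $D'$ either splits into fewer than $k$ clusters or has two clusters at distance at most $L$. Hence $D'\subseteq D_{k-1,L+2r}$. Writing ``$;$'' for relational composition, let
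\[
\rho'=\big(\rho\cup(\rho\,;E\,;\rho)\big)\cap(D'\times D').
\]
The induction hypothesis gives a definable preorder that contains $\rho'$ and is admissible for $\rho'$. Let $R'$ be its restriction to $D'$, and let $R$ be the reflexive and transitive closure of $\rho\cup E\cup R'$.

A definable set closed under $\rho$ is closed under $E$, hence under $\rho'$, and hence under $R'$. So $R$ is admissible for $\rho$.

Consider a nonempty path of $\rho\cup E\cup R'$. It lies in $F\cup D'$, and each stretch inside $F$ contracts to one $E$-step. Two consecutive visits to $D'$ are therefore related by $\rho'$ or by $R'$. The whole stretch from the first visit to $D'$ to the last one contracts to a single $R'$-step. What remains has at most five steps, of the forms $E,\rho,R',\rho,E$. Thus $R$ is effectively definable.
\qed
\end{proof}

Apply Proposition~\ref{prop:closure} to $\TR$, and let $I$ be the image of $\Init$ under the resulting preorder. The set $I$ is definable, contains $\Init$, and is closed under $\TR$. By admissibility, it is contained in every inductive invariant. We have proved:

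\begin{theorem}
\label{thm:main}
Let $\A$ be a relational structure with a decidable theory and a connected Gaifman graph. If $\A$ allows escape, then every transition system over $\A$ has a strongest inductive invariant, which can be computed from the system. In particular, inference over $\A$ is decidable.
\end{theorem}

\section{Inference over Trees and Sets}
\label{sec:examples}

\subsection{Trees of finite type}

A \emph{tree of finite type} is a countable tree of infinite diameter in which every directed edge $(v,w)$ has one of finitely many \emph{kinds}. The kind of $(v,w)$ must determine the kind of $(w,v)$ and, for each kind, the number of edges of that kind leaving $v$. These numbers may be infinite. The vocabulary has one binary relation per kind. Regular trees have one kind, and the integers with successor and predecessor have two. The \emph{color} of a vertex is the set of kinds leaving it.

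A \emph{turn} is a pair of edges $(u,v),(v,w)$ with $w\ne u$. It is \emph{forced} if $w$ is the only neighbor $w'\ne u$ of $v$ for which $(v,w')$ has the kind of $(v,w)$. This depends only on the two kinds. A \emph{forced cycle} is a nonempty cyclic sequence of kinds in which every consecutive pair is that of a forced turn. Its existence can be read off the finite description of the tree.

Every isomorphism between finite subtrees that preserves kinds and colors extends to an automorphism: at matched vertices, pair off the remaining edges kind by kind, and continue outward. The orbit of a tuple is thus determined by the labeled subtree that it spans, with the positions of its entries marked. For bounded length and diameter there are finitely many such subtrees. They can be listed, and each is described by a formula. This gives (E1).

The theory is decidable by recursion on formulas. To evaluate $\exists y\,\varphi(a,y)$, let $N$ be a radius of $\varphi$. By Lemma~\ref{lem:local}, it suffices to try one $y$ for each orbit of $(a,y)$ with $y$ within distance $N$ of an entry of $a$, and one more distant $y$ of each color. Distant vertices of each color exist, because every vertex is within a fixed distance of each color.

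\begin{proposition}
\label{prop:safety}
Safety is undecidable over every tree of finite type.
\end{proposition}

\begin{proof}
Following Minsky~\cite{minsky}, store two counters in the single number $2^{c_1}3^{c_2}$. It then suffices to implement multiplication by $p\in\{2,3\}$, division by $p$ when it is exact, and a test that it is not exact.

Fix a vertex $b$ and represent the number as $d(b,x)$. A variable can be made to walk without backtracking, by remembering its previous position. Such a walk in a tree is a shortest path. In a \emph{pass} with rates $(\alpha,\beta)$, the variable $x$ and a variable $y$, started at $b$, both walk nondeterministically without backtracking. In each round, $x$ takes $\alpha$ steps and $y$ takes $\beta$ steps. The pass finishes when $x=b$ at the end of a round, and then sets $x:=y$.

A pass can finish exactly when $\alpha$ divides the stored number, and every finished pass multiplies the number by $\beta/\alpha$. Rates $(1,p)$ and $(p,1)$ give multiplication and exact division. A pass with rates $(1,1)$ that counts its rounds modulo $p$ gives the test. So the halting location is reachable if and only if the machine halts.
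\qed
\end{proof}

\begin{proposition}
\label{prop:treeescape}
A tree of finite type with no forced cycle allows escape.
\end{proposition}

\begin{proof}
We have seen (E1). For (E2), suppose that a definable strict order $<$ has an infinite chain in the ball of radius $\ell$ around $v$. By (E1), the chain has members $a<b$ such that $(v,a)$ and $(v,b)$ lie in one orbit.

Root the tree at $v$. For a large $M$, choose a finite subtree $Y$ of depth at most $\ell$ that contains $v,a,b$, as follows. At each of its vertices of depth less than $\ell$, keep all children of a kind if there are finitely many, and exactly $M$ otherwise. The isomorphism between the subtrees spanned by $(v,a)$ and $(v,b)$ extends, level by level, to an automorphism of $Y$, and then to an automorphism $g$ of the tree. Since $g$ permutes the finite set $Y$, the sequence $a<g(a)<g^2(a)<\cdots$ returns to $a$. This is a contradiction.

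For (E3), let $q$ be the number of kinds. Among any $q$ consecutive turns of a path, one is not forced, since otherwise a repeated kind would give a forced cycle. Given $m\ge1$, put $p=m+qm+1$ and $\Delta=2p+1$. Let $a,x,Z$ be as in (E3), and let $v_0,\ldots,v_\ell$ be the path from the first entry of $a$ to $x$. Root the tree at $v_0$. The subtree spanned by $a$ has depth at most $m$.

At least $m$ of the turns at $v_{m+1},\ldots,v_{p-1}$ are not forced. Hence at least $2^m$ paths of length $p$ begin with $v_0,\ldots,v_{m+1}$ and have the same sequence of kinds as $v_0,\ldots,v_p$. The endpoint of each is the image of $v_p$ under an automorphism fixing $a$. The subtrees rooted at these endpoints are disjoint, and $2^m>|Z|$. So one of them, rooted at $y$ say, avoids $Z$. Let $h$ fix $a$ and send $v_p$ to $y$. For every $z\in Z$,
\[
d(h(x),z)=(\ell-p)+d(y,z)\ge \ell-2p+d(v_0,z)>d(a,z).
\]
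This proves (E3).
\qed
\end{proof}

Suppose instead that there is a forced cycle. A shortest one has distinct kinds. Map each edge $(u,v)$ of a kind on this cycle to the unique edge $(v,w)$, $w\ne u$, of the next kind. This definable function never backtracks, so its trajectories never repeat, and the tree counts. Theorems~\ref{thm:det} and~\ref{thm:main} now give the classification.

\begin{theorem}
\label{thm:trees}
Over every tree of finite type, safety is undecidable, and the following are equivalent:
\begin{enumerate}
\item there is no forced cycle;
\item the tree does not count;
\item inference is decidable;
\item every system has a strongest inductive invariant, computable from the system.
\end{enumerate}
In particular, inference is undecidable over the regular tree of degree two, and decidable over the regular trees of every larger degree, finite or countably infinite.
\end{theorem}

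\begin{remark}
The simulation in Proposition~\ref{prop:safety} cannot replace that of Proposition~\ref{prop:sim}, because a wrong turn may start an unbounded run even when the machine halts. Such runs do not affect safety, but an invariant must contain them.

Horn clauses with two unknown predicates in a body can avoid wrong turns. Represent each counter by a distance from $b$. Whenever an increment moves it from $x$ to $y$, also derive a fact $\Par(b,x,y)$. An increment from $x\ne b$ consults $\Par$ to avoid the parent of $x$, and a decrement consults it to find that parent. If the machine halts, derivations have bounded height, so the least model is definable. The diagonal argument of Theorem~\ref{thm:det} then shows that the existence of a definable solution to such clauses is undecidable over every tree of finite type.
\end{remark}

\subsection{Sets with insertion and deletion}

Theorem~\ref{thm:main} also applies to structures that are not trees. Let $\mathfrak{S}$ consist of the subsets of $\mathbb{Z}$ that differ from the set of negative integers in finitely many elements. Its only relation, $X\lessdot Y$, says that $Y$ is obtained from $X$ by inserting one new element. Programs can insert and delete unspecified elements and compare sets for equality. The distance $d(X,Y)$ is the size of the symmetric difference.

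\begin{theorem}
\label{thm:sets}
The theory of $\mathfrak{S}$ is decidable. Safety over $\mathfrak{S}$ is undecidable, whereas every system over $\mathfrak{S}$ has a strongest inductive invariant, computable from the system.
\end{theorem}

\begin{proof}
In the Venn diagram of a tuple, the elements that lie in all entries form an infinite region, and so do those that lie in none. The other regions are finite. Two tuples with the same region sizes are related by a permutation of $\mathbb{Z}$ that induces an automorphism.

For tuples of bounded diameter, these sizes are first-order expressible. An element $e$ is represented by a nearby pair $X\lessdot X\cup\{e\}$, and $e\in Y$ exactly when $Y$ is closer to $X\cup\{e\}$ than to $X$. A second pair $W\lessdot W'$ represents the same element exactly when $e\in W'\setminus W$. This gives (E1), and the theory is decidable by the same recursion as for trees.

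If $(X,a)$ and $(X,b)$ have the same region sizes, then a permutation with finite support maps one to the other. It has finite order, so (E2) follows as in Proposition~\ref{prop:treeescape}.

For (E3), let $X_1$ be the first entry of $a$. The finite regions of $a$ contain at most $m^2$ elements. Thus $x$ and $X_1$ differ on at least $\Delta-m^2$ elements of the two infinite regions. Permute each of these regions so as to move all these differences to elements on which every member of $Z$ agrees with $X_1$. The resulting automorphism $h$ fixes $a$ and satisfies $d(h(x),z)\ge d(X_1,z)+\Delta-2m^2$ for $z\in Z$. So $\Delta=2m^2+1$ suffices, and Theorem~\ref{thm:main} applies.

Finally, repeat the proof of Proposition~\ref{prop:safety}, representing the number by $|x\setminus b|$ for a set $x\supseteq b$. In a pass, $x$ only deletes elements and $y$ only inserts them. Then $x$ can reach $b$, and can do so only after exactly $|x\setminus b|$ steps, as that proof requires.
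\qed
\end{proof}

\end{document}
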